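# On mesh independence of greedy block nonlinear Kaczmarz methods with momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the maximum residual weighted block nonlinear Kaczmarz method converges at a rate independent of the number $m$ of equations. We work in classes of systems with bounded local coupling, which contain discretized integral equations of the second kind. Without momentum, we determine exactly the weight exponents and greedy parameters that give such a rate. For positive coupling, strictly outside this region, halving the residual can take order $m$ iterations. We then show that heavy ball momentum moves the boundary of the region and can reduce the worst-case count from order $m$ to a constant. Finally, we prove local mesh independence for the H-equation, and we show that a travelling front destroys it for the Broyden problem when the greedy parameter exceeds $0.364$.

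**Keywords:** Nonlinear equations; Kaczmarz method; Block method; Heavy ball method; Mesh independence

## 1. Introduction

We study square nonlinear systems
$$f(x)=0,\tag{1.1}$$
where $f:\mathcal D\subseteq\mathbb R^m\to\mathbb R^m$ is continuously differentiable and $m$ is the size of a discretization. A solver is mesh independent if the number of iterations needed for a given reduction of the residual stays bounded as $m\to\infty$. For Newton's method this property is classical [1].

The Kaczmarz method [2] treats one equation of a linear system at a time. Strohmer and Vershynin [3] analyzed random row selection, and Bai and Wu [4] introduced a greedy randomized rule. Nutini et al. [5] used the orthogonality graph of the rows to analyze several greedy steps together. A one-row method cannot be mesh independent, even for $f(x)=x$. Chen and Huang [6] and Xiao, Yin and Zheng [7] proposed pseudoinverse-free block methods that use all rows whose residuals exceed a threshold. For these methods mesh independence is possible, but nothing forces the blocks to be large.

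For nonlinear systems, the one-row methods of Wang et al. [8] were extended to greedy blocks by Lv et al. [9]. Ye and Yin [10] weighted the selected residuals by means of an exponent $q$. Jiang, Bao, Xing and Li [11] added a momentum parameter $\omega$ and obtained two methods, RBWNK-m and MRWNK-m, the second having a greedy parameter $\rho$. For nonsingular square systems their convergence factors are $1-O(m^{1-q})$. Ding, Wang and Zou [12] recently studied adaptive momentum. The factor in their Theorem 3.10 does not contain $m$, but that theorem assumes bounds on block condition numbers, momentum coefficients and angles along the computed trajectory.

Our question comes from the tables in [11]. On the H-equation, the iteration counts grow very slowly with $m$. On the well-conditioned Broyden problem they hardly depend on $m$ for $\rho\le0.3$, but grow roughly in proportion to $m$ for larger $\rho$. *For which systems, and which $(q,\rho,\omega)$, is MRWNK-m mesh independent?*

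We measure the local coupling of the equations by a number $\delta\in[0,1)$. It is zero for second-kind integral equations with bounded kernels, whatever their condition number. Put $\Lambda=\rho^{1-q/2}$. We prove the following.

- Without momentum, the method is mesh independent if and only if
$$\Lambda\,\frac{1+\delta}{1-\delta}<2\qquad\text{and}\qquad\sqrt\rho+\frac{\Lambda\delta}{1-\delta}<1.\tag{1.2}$$
If $\delta>0$ and either inequality is strictly reversed, order $m$ iterations can be necessary (Theorem 3.1).
- For $\delta=0$, $0<\omega<(5-\sqrt{17})/4$ and $\sqrt\rho<(1-2\omega)/(1+2\omega)$, the exact condition is $\Lambda<2(1+\omega)$. For small positive $\delta$, momentum can improve the worst-case count by a factor of order $m$ (Theorem 3.2 and Remark 3.2).
- For $\delta=\omega=0$, the worst-case number of iterations per digit has order $1/(1-\rho)$ as $\rho\to1$. It has order $\sqrt m$ on the boundary $\Lambda=2$ (Theorem 3.3).
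- On banded systems that are close to Toeplitz, a front moving one row per iteration exists above an explicit value of $\rho$ (Theorem 3.4). For the Broyden problem without momentum this value is $0.363\ldots$.

No assumption is made on the blocks that the method selects. To our knowledge, neither mesh independence for these problems nor the boundary (1.2) has been established before.

Section 2 recalls the methods, and Section 3 contains the analysis. Section 4 applies it to two test problems of [11], and Section 5 lists what remains open. The lower-bound constructions are in the Appendix.

## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm, and $\sigma_{\min}$ for the smallest singular value. The $i$th entry of a vector $r$ is $r^{(i)}$, the $i$th row of $f'(x)$ is $f_i'(x)$, and $[m]=\{1,\dots,m\}$.

### 2.1. The residual-weighted greedy block methods

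Let $q\ge2$ and $0<\rho<1$, and put
$$s=\sqrt\rho,\qquad\Lambda=s^{2-q},\qquad r_k=f(x_k),\qquad H_k=\|r_k\|_\infty .$$
The MRWNK-m method [11] starts from $x_{-1}=x_0$ and selects
$$\tau_k=\{i:\ |r_k^{(i)}|\ge sH_k\}.\tag{2.1}$$
Set $\eta_k^{(i)}=|r_k^{(i)}|^{q-2}r_k^{(i)}$ for $i\in\tau_k$, and $\eta_k^{(i)}=0$ otherwise. The update is
$$u_k=\frac{\eta_k^Tr_k}{\|f'(x_k)^T\eta_k\|^2}\,\eta_k,\qquad x_{k+1}=x_k-f'(x_k)^Tu_k+\omega(x_k-x_{k-1}).\tag{2.2}$$
The iteration stops if $r_k=0$. It does not change when $f$ is multiplied by a positive constant.

The RBWNK-m method also uses (2.2), but selects the rows with $|r_k^{(i)}|^2\ge\frac12(H_k^2+\|r_k\|^2/m)$. Its block is nonempty and is contained in the block (2.1) for $\rho=1/2$. Below, "the method" means MRWNK-m.

### 2.2. The heavy ball term

The last term of (2.2) is Polyak's momentum [13]. For constant $\lambda$ and $0\le\omega<1$, the scalar recursion
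$$t_{k+1}=(1+\omega-\lambda)t_k-\omega t_{k-1}$$
is asymptotically stable exactly when $0<\lambda<2(1+\omega)$. We will meet this recursion with a coefficient that changes at every step and vanishes on unselected rows.

Throughout, $0\le\omega<(5-\sqrt{17})/4=0.219\ldots$, and $\xi\ge0$ satisfies
$$1+\omega<2(1-\xi)(1-\omega)^2.\tag{2.3}$$
For $\omega=0$ this says $\xi<1/2$. After a change of parameters, (2.3) is the heavy ball condition of Cortild and Peypouquet [14] for quasi-nonexpansive iterations.

## 3. Main Results

### 3.1. Systems with bounded local coupling

**Assumption 3.1.** Let $0\le\delta<1$, $L\ge0$ and $0<\sigma\le\sqrt{1-\delta}$. The set $\mathcal D$ is a closed ball centered at a solution $x^\dagger$, with radius at least $2\|x_0-x^\dagger\|$. For all $x,y\in\mathcal D$:

(i) $\|f(x)\|\ge\sigma\|x-x^\dagger\|$ and $\sigma_{\min}(f'(x))\ge\sigma$.

(ii) $|f_i(x)-f_i'(x)(x-x^\dagger)|\le\xi|f_i(x)|$ whenever $|f_i(x)|\ge s\|f(x)\|_\infty$.

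(iii) For every $i\in[m]$ and every $\tau\subseteq[m]$,
$$\sum_{j\in\tau}\big|(f'(x)f'(y)^T-I)_{ij}\big|\le\delta+L\,\frac{|\tau|}{m}.$$

Condition (ii) is a weak form of the tangential cone condition of [11]. It involves only the solution and the selected rows. Condition (iii) is a variant of Tropp's cumulative coherence [15]. It limits the influence of a small fraction of the equations on any one equation, and $L$ may be arbitrarily large.

**Definition 3.1.** Fix $(q,\rho,\omega)$. The method is *mesh independent at coupling $\delta$* if, for all admissible $L,\sigma,\xi$, there are $C>0$ and $p\in(0,1)$ such that
$$\|f(x_k)\|_\infty\le Cp^k\|f(x_0)\|_\infty\tag{3.1}$$
for all $k$, all $m$, and all $(f,x_0)$ satisfying Assumption 3.1.

The method *stalls at coupling $\delta$* if there is $c>0$ with the following property. For every large $m$, some linear system and some $x_0\ne x^\dagger$ satisfy Assumption 3.1 with $L=\xi=0$ and $\sigma^2=1-\delta$, and
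$$\|f(x_k)\|_\infty\ge\tfrac12\|f(x_0)\|_\infty,\qquad\|f(x_k)\|\ge\tfrac12\|f(x_0)\|\qquad(k\le cm).$$

### 3.2. Convergence analysis

We use two measures of progress. A small block contracts the residual in a maximum norm, as in the theory of chaotic relaxation [16]. A large block may increase that norm, but it reduces the Euclidean error enough to pay for the increase.

In Lemmas 3.1–3.3 we suppose that Assumption 3.1 holds. The letters $c,C$ denote positive constants depending only on $q,\rho,\omega,\delta,L,\sigma,\xi$. Put
$$\Gamma=\frac{\Lambda}{1-\delta},\quad\theta_k=\frac{|\tau_k|}{m},\quad e_k=x_k-x^\dagger,\quad v_k=x_k-x_{k-1},\quad g_k=f'(x_k)^Tu_k.$$

If $x_k\in\mathcal D$ and $r_k\ne0$, the step is defined by (i). For $i\in\tau_k$ we have
$$u_k^{(i)}=\frac{\mu_k}{R_k}\Big(\frac{|r_k^{(i)}|}{H_k}\Big)^{q-2}r_k^{(i)},\qquad\mu_k=\frac{H_k^{q-2}\eta_k^Tr_k}{\|\eta_k\|^2},\qquad R_k=\frac{\|f'(x_k)^T\eta_k\|^2}{\|\eta_k\|^2}.\tag{3.2}$$
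The number $\mu_k$ is the mean of $(H_k/|r_k^{(i)}|)^{q-2}$ over $\tau_k$ with weights $(\eta_k^{(i)})^2$. The principal submatrix of $f'(x_k)f'(x_k)^T-I$ on $\tau_k$ is symmetric, and (iii) bounds its absolute row sums. Hence
$$1\le\mu_k\le\Lambda,\qquad R_k\ge\sigma^2,\qquad|R_k-1|\le\delta+L\theta_k.\tag{3.3}$$
The entries $u_k^{(i)}$ and $r_k^{(i)}$ have the same sign on $\tau_k$. So (3.2), (3.3) and (ii) give
$$\|g_k\|^2=u_k^Tr_k\ge\frac{s^q}{1+\delta+L}\,m\theta_kH_k^2,\qquad\langle g_k,e_k\rangle\ge(1-\xi)\|g_k\|^2.\tag{3.4}$$

The first lemma is an energy estimate of a kind that is standard for inertial iterations; compare [14].

**Lemma 3.1.** *All iterates lie in $\mathcal D$, and there are numbers $W_k$ such that*
$$c\,\frac{\|e_k\|^2}{m}\le W_k\le C\,\frac{\|e_k\|^2+\|v_k\|^2}{m},\qquad W_{k+1}\le W_k-c\Big(\theta_kH_k^2+\frac{\|v_k\|^2}{m}\Big).$$
*In particular, $W_k\le C(H_k^2+\|v_k\|^2/m)$.*

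*Proof.* Let $\kappa=2(1-\xi)$ and $c_0=\kappa(1-\omega)^2-1-\omega>0$. From $g_k=\omega v_k-v_{k+1}$ we get
$$2\langle g_k,e_k\rangle=(1+\omega)\|e_k\|^2-\omega\|e_{k-1}\|^2-\|e_{k+1}\|^2+\omega\|v_k\|^2+\|v_{k+1}\|^2,$$
$$\|g_k\|^2\ge(1-\omega)\big(\|v_{k+1}\|^2-\omega\|v_k\|^2\big).$$
Define
$$U_k=\|e_k\|^2-\omega\|e_{k-1}\|^2+\big(\omega+\kappa\omega(1-\omega)\big)\|v_k\|^2.$$
If $x_k\in\mathcal D$, the two relations and (3.4) yield $U_{k+1}\le U_k-c_0\|v_{k+1}\|^2$. Minimizing over $v_k$ and using (2.3), we also have
$$U_k=(1-\omega)\|e_k\|^2+2\omega\langle e_k,v_k\rangle+\kappa\omega(1-\omega)\|v_k\|^2\ge\frac{1-\omega}{1+\omega}\|e_k\|^2.$$
Since $U_0=(1-\omega)\|e_0\|^2$, induction gives $\|e_k\|^2\le(1+\omega)\|e_0\|^2$ and $x_k\in\mathcal D$.

Take $W_k=(U_k+\frac{c_0}{2}\|v_k\|^2)/m$. Then
$$W_{k+1}\le W_k-\frac{c_0}{2m}\big(\|v_k\|^2+\|v_{k+1}\|^2\big).$$
The stated decrease follows from $\|g_k\|^2\le2(\|v_k\|^2+\|v_{k+1}\|^2)$ and (3.4). The last assertion follows from $\sigma^2\|e_k\|^2\le mH_k^2$. ∎

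Let $\bar R_k$ be the point of $[1-\delta,1+\delta]$ nearest to $R_k$. Define
$$\lambda_k^{(i)}=\frac{\mu_k}{\bar R_k}\Big(\frac{|r_k^{(i)}|}{H_k}\Big)^{q-2}\quad(i\in\tau_k),\qquad\lambda_k^{(i)}=0\quad(i\notin\tau_k).$$
For $i\in\tau_k$ we have $1/\Gamma\le\lambda_k^{(i)}\le\Gamma$, and therefore
$$|1-\lambda_k^{(i)}|\le\Gamma-1.\tag{3.5}$$

**Lemma 3.2.** *For a suitable constant $C_1$, let $y_{-1}=0$ and $y_k=\omega y_{k-1}+(\Gamma\delta+C_1\theta_k)H_k$. Then*
$$r_{k+1}^{(i)}=(1+\omega-\lambda_k^{(i)})r_k^{(i)}-\omega r_{k-1}^{(i)}+d_k^{(i)},\qquad\|d_k\|_\infty\le y_k+\omega y_{k-1}.\tag{3.6}$$

*Proof.* By (3.3), $|1/R_k-1/\bar R_k|\le L\theta_k/(\sigma^2(1-\delta))$. Thus
$$|u_k^{(i)}-\lambda_k^{(i)}r_k^{(i)}|\le C\theta_kH_k,\qquad\|u_k\|_\infty\le(\Gamma+C\theta_k)H_k.\tag{3.7}$$
Let $\bar J_k=\int_0^1f'(x_k+tv_{k+1})\,dt$. Since $v_{k+1}=-\sum_{j=0}^k\omega^{k-j}g_j$,
$$r_{k+1}-r_k=-\sum_{j=0}^k\omega^{k-j}\bar J_kf'(x_j)^Tu_j=:-\sum_{j=0}^k\omega^{k-j}u_j+\tilde d_k.$$
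Condition (iii) is preserved by averaging over $x$, and $u_j$ is supported on $\tau_j$. Hence
$$\|\tilde d_k\|_\infty\le\sum_{j=0}^k\omega^{k-j}(\delta+L\theta_j)\|u_j\|_\infty\le\sum_{j=0}^k\omega^{k-j}(\Gamma\delta+C\theta_j)H_j.$$
With $\tilde d_{-1}=0$, it follows that
$$r_{k+1}-r_k-\omega(r_k-r_{k-1})=-u_k+\tilde d_k-\omega\tilde d_{k-1}.$$
The first inequality of (3.7) now gives (3.6). ∎

**Lemma 3.3.** *Suppose that there are a constant $\beta\in(0,1)$ and numbers $Z_k\ge H_k$ with*
$$Z_0\le CH_0,\qquad Z_{k+1}\le\beta Z_k+C\theta_kH_k.$$
*Then (3.1) holds with constants independent of $m$.*

*Proof.* By convexity and $\theta_k\le1$,
$$Z_{k+1}^2\le\beta Z_k^2+\frac{C^2}{1-\beta}\,\theta_kH_k^2.$$
Put $V_k=Z_k^2+MW_k$. For a sufficiently large constant $M$, Lemma 3.1 gives
$$V_{k+1}\le V_k-(1-\beta)Z_k^2-\|v_k\|^2/m,\qquad V_k\le C\big(Z_k^2+\|v_k\|^2/m\big).$$
Hence $V_{k+1}\le p^2V_k$ for a constant $p<1$. Finally, $H_k^2\le V_k$ and $V_0\le CH_0^2$. ∎

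The next lemma supplies the norms needed when $\omega>0$.

**Lemma 3.4.** *Let $\omega>0$ and $s_\omega=(1-2\omega)/(1+2\omega)$. Suppose that*
$$\text{(a)}\ \ \Lambda<2(1-\omega),\qquad\text{or}\qquad\text{(b)}\ \ \Lambda<2(1+\omega)\ \text{ and }\ s<s_\omega.\tag{3.8}$$
*Call $(r,\lambda)$ admissible if either $\lambda=0$ and $|r|\le s$, or $\max\{1/\Lambda,|r|^{q-2}\}\le\lambda\le\Lambda$. There are a norm $N$ on $\mathbb R^2$ and $\beta<1$, depending only on $q,\rho,\omega$, such that $N(r,w)\ge|r|$ and*
$$N\big((1+\omega-\lambda)r-\omega w,\ r\big)\le\beta\tag{3.9}$$
*whenever $N(r,w)\le1$ and $(r,\lambda)$ is admissible.*

*Proof.* (a) Choose $a>1/(1-\omega)$ with $\Lambda(1+a\omega)<2$, and put $\nu=\omega+1/a<1$. Let $N(r,w)=|r|+a\omega|r-w|$. The left side of (3.9) is at most
$$(|1-\lambda|+a\omega\lambda)|r|+\nu a\omega|r-w|.$$
If $\lambda=0$, this is at most $\nu+(1-\nu)s<1$. Otherwise it is at most $\max\{\Lambda(1+a\omega)-1,\nu\}<1$.

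(b) For $\omega<b\le1$, let
$$N_b(r,w)=\max\Big\{b|w|,\ \frac{b\,|r+\omega w|}{b-\omega}\Big\}.$$
The triangle inequality gives $N_b(r,w)\ge|r|$. For $N=N_b$, the left side of (3.9) equals
$$\max\Big\{b|r|,\ \frac{b|z|}{b-\omega}\Big\},\qquad z=(1+2\omega-\lambda)r-\omega w.$$
It suffices to show that $|z|<1-\omega$ whenever $N_1(r,w)\le1$ and $(r,\lambda)$ is admissible. By compactness, the second entry of the maximum is then uniformly below $1$ for $b$ near $1$. The first entry is at most $b$, so any $b<1$ close to $1$ works.

By symmetry assume $r\ge0$. If $r=0$, then $|z|\le\omega<1-\omega$. If $r>0$, then
$$-z=(r+\omega w)-(2+2\omega-\lambda)r<1-\omega.$$
Since $z\le(1+2\omega-\lambda)r+\omega$, it remains to prove
$$\frac{\lambda}{1+2\omega}+\frac{s_\omega}{r}>1.\tag{3.10}$$
This is clear for $r<s_\omega$, which includes the case $\lambda=0$. Otherwise write $r=s_\omega^t$ with $0\le t\le1$. Then $\lambda\ge r^{q-2}\ge\Lambda^{-t}$. As $\omega<0.22$, both $1/\Lambda$ and $s_\omega$ exceed $3/8$, and $1+2\omega<3/2$. The product of the two terms in (3.10) therefore exceeds $1/4$, so their sum exceeds $1$. ∎

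There are two obstructions to mesh independence. Many rows at the threshold can make the step too long for the largest residual. An unselected row can also collect residual from selected neighbors.

**Lemma 3.5.** *The method is not mesh independent at coupling $\delta$ in either of the following cases:*

*(i) $\Gamma(1+\delta)\ge2(1+\omega)$.*

*(ii) $\omega=0$, $\Gamma(1+\delta)<2$ and $s+\Gamma\delta\ge1$.*

*If moreover $\delta>0$ and the inequality "$\ge$" is strict, the method stalls. In case (i) diagonal systems suffice, and for $\delta=0$ the system is $f(x)=x$.*

The proof is given in the Appendix.

**Theorem 3.1.** *Let $\omega=0$. The method is mesh independent at coupling $\delta$ if and only if*
$$\Gamma(1+\delta)<2\qquad\text{and}\qquad s+\Gamma\delta<1.\tag{3.11}$$
*If $\delta>0$ and either inequality is strictly reversed, the method stalls.*

*Proof.* Assume (3.11). By (3.5) and Lemma 3.2,
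$$H_{k+1}\le\big(\max\{s,\Gamma-1\}+\Gamma\delta\big)H_k+C_1\theta_kH_k.$$
The expression in parentheses is less than $1$, so Lemma 3.3 applies with $Z_k=H_k$.

Necessity follows from Lemma 3.5. That lemma also gives stalling, except when $\Gamma(1+\delta)=2$ and $s+\Gamma\delta>1$. In this case apply Lemma 3.5(ii) with a slightly smaller $\delta$. The resulting systems also satisfy Assumption 3.1 with the original $\delta$. ∎

**Remark 3.1.** For $q=2$, condition (3.11) reads $\delta<1/3$ and $\sqrt\rho<(1-2\delta)/(1-\delta)$. For $\delta=0$ it reads $\rho^{q-2}>1/4$. This allows every $\rho$ when $q=2$, but requires $\rho>1/4$ when $q=3$ and $\rho>1/2$ when $q=4$.

For all $q$ and $\rho$, Lemma 3.1 and $\theta_k\ge1/m$ give $\|e_k\|^2\le C(1-c/m)^k\|e_0\|^2$. So the order $m$ in the stalling bound is optimal.

**Theorem 3.2.** *Let $\omega>0$. If (3.8) holds, there is $\delta_0=\delta_0(q,\rho,\omega)>0$ such that the method is mesh independent at every coupling $\delta\le\delta_0$. If $s<s_\omega$, the method is mesh independent at coupling $0$ if and only if*
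$$\rho^{1-q/2}<2(1+\omega).$$

*Proof.* Take $N$ and $\beta$ from Lemma 3.4, and put
$$\Psi_k=\max_iN(r_k^{(i)},r_{k-1}^{(i)})\ge H_k.$$
In (3.6), replace $\lambda_k^{(i)}$ by $\bar R_k\lambda_k^{(i)}$. This changes the remainder by at most $\Gamma\delta H_k\le y_k$, so the new remainder is at most $3y_k$.

Each pair $(r_k^{(i)}/\Psi_k,\ \bar R_k\lambda_k^{(i)})$ is admissible, by (2.1), (3.3) and $H_k\le\Psi_k$. With $n_0=3N(1,0)$ we obtain $\Psi_{k+1}\le\beta\Psi_k+n_0y_k$. Therefore $Z_k=\Psi_k+n_0y_{k-1}$ satisfies
$$Z_{k+1}\le\beta\Psi_k+2n_0y_k\le\max\{\beta+2n_0\Gamma\delta,\ 2\omega\}\,Z_k+C\theta_kH_k.$$
The maximum is less than $1$ when $\delta$ is small in terms of $q,\rho,\omega$. Since $Z_0=N(1,1)H_0$, Lemma 3.3 applies. The necessity statement is Lemma 3.5(i). ∎

**Remark 3.2.** Suppose that $2<\Lambda<2(1+\omega)$, $s<s_\omega$ and $0<\delta\le\delta_0$. The first two conditions hold, for example, for $q=3$, $\rho=0.2$ and $\omega=0.15$. Without momentum, halving the residual takes order $m$ iterations in the worst case, by Theorem 3.1. With momentum, a bounded number of iterations suffices on the same class of systems. Thus a fixed momentum parameter gives an unbounded worst-case speedup.

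**Theorem 3.3.** *Let Assumption 3.1 hold with $\delta=0$, and let $\omega=0$.*

*(i) If $s\ge1/2$ and $\Lambda\le3/2$, then $H_k\le Ce^{-c(1-\rho)k}H_0$, where $c,C$ depend only on $L,\sigma,\xi$.*

*(ii) If $\Lambda=2$, then $H_k\le Ce^{-ck/\sqrt m}H_0$.*

*The orders $1-\rho$ and $1/\sqrt m$ are optimal, already for $f(x)=x$.*

*Proof.* Let $\Lambda\le2$. In the mean defining $\mu_k$, a largest residual contributes the value $1$ and has at least the fraction $1/|\tau_k|$ of the total weight. Hence
$$\mu_k\le\Lambda-\frac{\Lambda-1}{|\tau_k|}.$$
On $\tau_k$ we have $1/2\le\lambda_k^{(i)}\le\mu_k$. Lemma 3.2 gives
$$H_{k+1}\le(\beta_k+C_1\theta_k)H_k,\qquad\beta_k=\max\{s,\tfrac12,\mu_k-1\}\le1,$$
and so $H_{k+1}^2\le(\beta_k+C\theta_k)H_k^2$.

By (3.4), $\|e_{k+1}\|^2\le\|e_k\|^2-cm\theta_kH_k^2$. For a large constant $M$, the quantity $V_k=H_k^2+M\|e_k\|^2/m$ therefore satisfies
$$H_k^2\le V_k\le CH_k^2,\qquad V_{k+1}\le V_k-(1-\beta_k+\theta_k)H_k^2.$$
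In case (i), $1-\beta_k=1-s\ge(1-\rho)/2$. The constants are uniform in $q$ and $\rho$, because $\Lambda\le3/2$ and $s^q=s^2/\Lambda\ge1/6$. In case (ii),
$$1-\beta_k+\theta_k\ge\min\Big\{1-s,\ \frac12,\ \frac1{|\tau_k|}\Big\}+\frac{|\tau_k|}{m}\ge\frac{c}{\sqrt m}.$$
This proves both upper bounds.

For $f(x)=x$ and $x_0^{(i)}=\rho^i$, each step selects and annihilates one entry. Thus $H_k=\rho^kH_0$ for $k<m$, which shows that (i) is sharp. The example for (ii) is at the end of Appendix A. ∎

### 3.3. Travelling fronts in banded systems

The examples behind Lemma 3.5 are finely tuned. Banded systems have a simpler obstruction, which survives small perturbations of the matrix whose size does not depend on $m$.

**Theorem 3.4.** *Let $0\le(1+\omega)c_2<c_1\le1/2$, and suppose that*
$$s>s_*:=1-c_1+(1+\omega)c_2.$$
*There is $\varepsilon>0$, depending only on $c_1,c_2,\omega,s$, with the following property.*

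*Let $f(x^\dagger)=0$, let $A=f'(x^\dagger)$ be nonsingular, and let $G=AA^T$ be pentadiagonal. Suppose that $3\le a$, $a+T+1\le m$, and*
$$\Big|\frac{G_{i\pm1,i}}{G_{ii}}+c_1\Big|\le\varepsilon,\qquad\Big|\frac{G_{i\pm2,i}}{G_{ii}}-c_2\Big|\le\varepsilon\qquad(a\le i<a+T).$$
*Then every neighborhood of $x^\dagger$ contains a nonempty open set of starting points for which, for every $q$,*
$$\tau_k=\{a+k\},\qquad H_k>\tfrac12H_0\qquad(0\le k<T).$$
*If $s_*^2<1/2$, the same holds for RBWNK-m, with $\varepsilon$ chosen for $s^2=1/2$.*

*Proof.* First consider the linearized system. Put $h=1/s_*\in(1,2]$ and take
$$\big(r_0^{(a-2)},r_0^{(a-1)},r_0^{(a)},r_0^{(a+1)}\big)=\big(h/2,\ -h/2,\ h,\ 1-(1+\omega)c_2h\big).$$
Let all earlier entries be $0$ and all later entries be $1$. We prescribe row $a+k$ at step $k$, and then check that (2.1) makes this choice.

Write $h_k=r_k^{(a+k)}$ and $S_t=1+\omega+\dots+\omega^{t-1}$, with $S_t=0$ for $t\le0$. A one-row step does not depend on $q$, and
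$$r_k^{(i)}=r_0^{(i)}-\sum_{j<k}S_{k-j}\,h_j\,\frac{G_{i,a+j}}{G_{a+j,a+j}}.\tag{3.12}$$

Suppose that $\varepsilon=0$. Then $h_0=h_1=h$ and
$$h_k=1+c_1h_{k-1}-(1+\omega)c_2h_{k-2}\qquad(k\ge2),$$
so $h_k=h$ for all $k$. At time $k$, the entries beyond row $a+k$ lie in $[0,1]$. Rows $a-2$ and $a-1$ stay in $[-h/2,h/2]$.

A row that was used $t\ge1$ steps earlier has residual
$$h\big[(c_1-\omega)S_{t-1}+\chi S_t-c_2S_{t-2}\big].$$
Here $\chi=0$ for row $a$, $\chi=c_1\omega$ for row $a+1$, and $\chi=c_1\omega-c_2\omega^2$ for later rows. The bracket is at least $-\omega/(1-\omega)>-1/2$, and at most $(1/2-\omega+\omega/2)/(1-\omega)=1/2$. Hence every entry other than $a+k$ has modulus at most $1<sh$.

For small $\varepsilon>0$, the two coefficients in the recursion for $h_k$ change by at most $3\varepsilon$ in total. Induction gives
$$|h_k-h|\le\frac{3\varepsilon h}{1-c_1-(1+\omega)c_2-3\varepsilon}.$$
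Each sum in (3.12) has at most five nonzero terms. So all residual entries change by $O(\varepsilon)$, uniformly in $T$. For small $\varepsilon$, the strict inequalities that identify $\tau_k$ remain true, and so does $H_k>H_0/2$.

For nonlinear $f$, start at $x^\dagger+tA^{-1}r_0$ and prescribe the same rows. As $t\to0^+$, induction on $k$ shows that $f(x_k)/t$ tends to the linear residual at step $k$. Only finitely many strict inequalities are involved. They hold for small $t$, and by continuity for all nearby starting points.

The statement for RBWNK-m follows from the inclusion of blocks noted in Section 2.1. ∎

## 4. Examples

We now verify the hypotheses for two test problems of [11]. All iteration counts below are quoted from that paper.

**Example 4.1** (Second-kind equations and the H-equation). Let
$$f_i(x)=x^{(i)}-\varphi_i\big((Kx)^{(i)}\big),\qquad|K_{ij}|\le C/m.$$
Suppose that $\|f'(x^\dagger)^{-1}\|\le C$. Suppose also that $|\varphi_i'|,|\varphi_i''|\le C$ on an interval of fixed radius about $(Kx^\dagger)^{(i)}$.

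Fix $\xi>0$ satisfying (2.3). We claim that Assumption 3.1 holds with $\delta=0$ on a ball of radius $\varepsilon\sqrt m$, with $\varepsilon,L,\sigma$ independent of $m$.

For $e=x-x^\dagger$ we have $\|Ke\|_\infty\le C\|e\|/\sqrt m\le C\varepsilon$. All entries of $f'(x)-I$ are $O(1/m)$, and hence so are those of $f'(x)f'(y)^T-I$. This gives (iii). Next, $\|f'(x)-f'(x^\dagger)\|\le C\varepsilon$, which gives (i) for small $\varepsilon$. Finally, Taylor's formula and (i) yield
$$|f_i(x)-f_i'(x)e|\le C\|Ke\|_\infty^2\le C\varepsilon\|f(x)\|_\infty.$$
This gives (ii) when $C\varepsilon\le\xi s$.

The H-equation, in its standard form, has
$$\varphi_i(t)=\frac1{1-t},\qquad K_{ij}=\frac{\alpha}{2m}\,\frac{t_i}{t_i+t_j},\qquad t_i=\frac{i-1/2}{m},\qquad0<\alpha<1.$$
We check the hypotheses for every such $\alpha$. Put $\zeta=\sqrt{1-\alpha}$, and let $\bar x$ denote the mean of the entries of $x$.

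The iteration $x^{(i)}\leftarrow1+x^{(i)}(Kx)^{(i)}$, started at $0$, is increasing. Since $K_{ij}+K_{ji}=\alpha/(2m)$, its mean obeys $\bar x\leftarrow1+\alpha\bar x^2/4$. It therefore converges to a solution $x=x^\dagger$ with $\alpha\bar x/2=1-\zeta$. At this solution, $1-(Kx)^{(i)}\ge\zeta$ and $1\le x^{(i)}\le1/\zeta$. This gives the bounds on $\varphi_i'$ and $\varphi_i''$.

The Jacobian at the solution is $I-M$, where $M_{ij}=(x^{(i)})^2K_{ij}$. We have
$$\sum_i\frac{M_{ij}}{x^{(i)}}=\frac{\alpha\bar x}{2}-(Kx)^{(j)}=\frac1{x^{(j)}}-\zeta\le\frac{1-\zeta}{x^{(j)}}.$$
Thus $M$ is a contraction in a weighted $1$-norm that is uniformly equivalent to the usual one. The column sums of $(I-M)^{-1}$ are therefore bounded independently of $m$. The entries of $(I-M)^{-1}-I=M(I-M)^{-1}$ are then $O(1/m)$, so $\|(I-M)^{-1}\|\le C$.

Consequently, under (3.11) or (3.8), estimate (3.1) holds for the H-equation in a root-mean-square neighborhood of the solution whose radius is independent of $m$. For $q=2$ this covers every $\rho\in(0,1)$ and every $\omega<(5-\sqrt{17})/4$. For a bounded initial maximum residual, the unnormalized stopping test of [11] is then met after $O(\log m)$ iterations.

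Table 4.3 of [11] reports $21$, $24$ and $25$ iterations for $m=200,400,800$ with $q=2$ and $\rho=0.1$. For $q=3$, $m=800$ and $\rho=0.5,\dots,0.9$, the counts multiplied by $1-\rho$ are $37.0$, $39.6$, $40.8$, $42.6$ and $43.3$. This agrees with the scaling in Theorem 3.3(i), although our result is local.

**Example 4.2** (The Broyden problem). As displayed in [11], this problem is
$$f_i(x)=(3-2x^{(i)})x^{(i)}-x^{(i-1)}-2x^{(i+1)}+1,\qquad x^{(0)}=x^{(m+1)}=0.$$
Consider the map with components
$$\tfrac14\Big(3-\sqrt{17-8(x^{(i-1)}+2x^{(i+1)})}\Big).$$
It sends $[-1/\sqrt2,0]^m$ into itself and contracts the maximum norm by the factor $3/\sqrt{17}$. Its fixed point $x^\dagger$ solves the problem. Iterating from the constant vector with entries $-1/\sqrt2$ shows that
$$\big|(x^\dagger)^{(i)}+1/\sqrt2\big|\le(3/\sqrt{17})^{\min\{i-1,\,m-i\}}.$$

The diagonal entries of $f'(x^\dagger)$ lie in $[\sqrt{17},d]$, where $d=3+2\sqrt2$, and its off-diagonal part has norm at most $3$. Its condition number is therefore less than $8$ for every $m$. Away from the boundary, its rows approach $(-1,d,-2)$. So Theorem 3.4 applies with
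$$c_1=\frac{3d}{d^2+5},\qquad c_2=\frac{2}{d^2+5},\qquad T=m-O(1).$$
For $\omega=0$, the method can thus need $m-O(1)$ iterations to halve the maximum residual whenever
$$\rho>\Big(\frac{15+6\sqrt2}{22+12\sqrt2}\Big)^2=0.363\ldots$$
Since $s_*^2<1/2$ throughout our range of $\omega$, the same lower bound holds for RBWNK-m.

For $q=3$ and $m=100,500,1000$, Table 4.1 of [11] reports $71,64,57$ iterations at $\rho=0.3$, and $176,589,1085$ at $\rho=0.4$. Our threshold lies between these two values of $\rho$, and the second set of counts is close to $m$ plus a constant. Theorem 3.4 proves that fronts exist. It does not prove that the particular starting point of [11] produces one.

## 5. Conclusion

Without momentum, MRWNK-m is mesh independent on systems with local coupling $\delta$ exactly in the region (1.2). For zero coupling and $\sqrt\rho<(1-2\omega)/(1+2\omega)$, momentum moves the boundary from $\rho^{1-q/2}=2$ to $\rho^{1-q/2}=2(1+\omega)$. The H-equation is locally mesh independent under these conditions, while the Broyden problem admits travelling fronts above an explicit threshold.

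The negative results are worst-case statements, and particular problems may converge quickly outside these regions. With momentum, the exact region remains open for positive coupling, for $\sqrt\rho\ge(1-2\omega)/(1+2\omega)$, and for $\omega\ge(5-\sqrt{17})/4$. We have also not explained the small-$\rho$ entries of the Broyden and NONDQUAR tables in [11].

## Appendix

Both constructions use $f(x)=G^{1/2}x$, where $G$ is symmetric and the absolute row sums of $G-I$ are at most $\delta$. Assumption 3.1 then holds with $L=\xi=0$ and $\sigma^2=1-\delta$. The initial residual can be chosen freely, and
$$r_{k+1}=r_k-Gu_k+\omega(r_k-r_{k-1}),\qquad u_k=\frac{\eta_k^Tr_k}{\eta_k^TG\eta_k}\,\eta_k.$$

For each $T\ge1$ we construct a system with $H_0=1$ and $H_k\ge1/2$ for $k\le T$. This rules out (3.1).

When $\delta>0$ and the inequality in Lemma 3.5 is strict, the construction has three further properties, with $C$ independent of $T$:

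- The number of equations is at most $CT$.
- At least $T$ entries of $r_0$ are at least $s/2$.
- At most $C$ entries change for the first time in any step.

It follows that $\|r_k\|^2\ge\|r_0\|^2-Ck\ge\frac14\|r_0\|^2$ for $k\le cT$. Adding uncoupled equations with zero residual gives every large $m$. Hence the method stalls.

### A. The proof of Lemma 3.5(i)

Let $G$ be diagonal. Take $n$ leading rows with diagonal entry $1+\delta$ and initial residual $1$. For each $0\le k<T$, add a group of $z_kn$ rows with diagonal entry $b_k\in[1-\delta,1+\delta]$ and initial residual $sh_k$. We will arrange that
$$1=h_0>h_1>\dots>h_T>h_*:=1-\frac1{\Gamma(1+\delta)}\ge\frac12.\tag{A.1}$$

Suppose that at step $k$ the leading residuals equal $t_k=(-1)^kh_k$, and that exactly the leading rows and group $k$ are selected. On a leading row, the ratio $(Gu_k)^{(i)}/r_k^{(i)}$ is then $F_k=F(z_k,b_k)$, where
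$$F(z,b)=\frac{1+zs^q}{1+zbs^{2q-2}/(1+\delta)}.$$
Accordingly, we define $h_k=(-1)^kt_k$ by
$$t_{-1}=t_0=1,\qquad t_{k+1}=(1+\omega-F_k)t_k-\omega t_{k-1}.\tag{A.2}$$

The value $F(z,b)$ lies between $1$ and $F(\infty,b)=\Lambda(1+\delta)/b$. On group $k$, the corresponding ratio is $\ell=F_k/F(\infty,b_k)\in[1-h_*,1]$. As long as this group is not selected again, its later residuals are
$$sh_k\big(1-\ell(1+\omega+\dots+\omega^j)\big),\qquad j\ge0.$$
Their moduli are at most $s\max\{h_*,\omega/(1-\omega)\}=sh_*$.

Under (A.1), both earlier and later groups are thus below the threshold $sh_k$ at step $k$. Induction shows that the selections are as assumed, and that $H_k=h_k$ for $k\le T$.

It remains to obtain (A.1). Choose $\vartheta\in(\omega,1)$ with $\vartheta^T>h_*$. The target values
$$F_0=1+\vartheta,\qquad F_k=(1+\vartheta)(1+\omega/\vartheta)\quad(k\ge1)\tag{A.3}$$
give $h_k=\vartheta^k$ in (A.2). Both lie in $(1,2+2\omega)$, since the second equals $2+2\omega-(1-\vartheta)(1-\omega/\vartheta)$.

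The function $F(\cdot,1-\delta)$ maps $(0,\infty)$ onto $(1,\Gamma(1+\delta))$, which contains this interval. So we can take $b_k=1-\delta$ and rational $z_k$ that approximate (A.3) closely enough to preserve (A.1). Let $n$ be a common denominator of the $z_k$. For $\delta=0$, this construction has $G=I$.

Now let $\delta>0$ and $\Gamma(1+\delta)>2+2\omega$. For each $F_*\in\{2,2+2\omega\}$, the equation $F(z,b)=F_*$ has a solution with $z>0$ and $b\in(1-\delta,1+\delta)$. Since $F$ is continuous and strictly decreasing in $b$, some rational $z>0$ satisfies
$$F(z,1+\delta)<F_*<F(z,1-\delta).$$
Fix these two rationals. For $\vartheta$ close to $1$, the targets (A.3) are attained exactly by adjusting only $b_k$. Then $n$ and the group sizes are independent of $T$, which gives the three further properties. ∎

For the sharpness of Theorem 3.3(ii), let $\delta=\omega=0$ and $\Lambda=2$. Take $n=1$ and let every $z_k$ equal the same large integer $z$. Then
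$$F_k=2-\frac1{1+zs^{2q-2}},\qquad h_k=\Big(1-\frac1{1+zs^{2q-2}}\Big)^k.$$
So (A.1) holds with $T=\lfloor cz\rfloor$. Since $m=1+zT$, the number $T$ has order $\sqrt m$.

### B. The proof of Lemma 3.5(ii)

Here $\delta>0$, because $s<1$. The hypotheses give
$$1\le\Lambda=\Gamma(1+\delta)-2\Gamma\delta<2-2\Gamma\delta\le2s,\qquad\Gamma-1<1-\Gamma\delta\le s.$$
In particular, $\Gamma\delta<1/2<s$ and $s^{q-1}>1/2$. The last inequality implies $(q-1)(1-s)<\log2<1$.

Let $\phi(h)=s+\Gamma\delta h^{q-1}$. For $s\le h<1$,
$$\phi(h)\ge1-(1-s)(1-h^{q-1})\ge1-(1-s)(q-1)(1-h)>h.\tag{B.1}$$

*Parameters.* Fix $h_*\in(1/2,1)$ with $sh_*>\Gamma-1$, and put $\vartheta=h_*^{1/T}$. Let $\bar\vartheta=1$ if $\phi(1)>1$, and $\bar\vartheta=\vartheta$ if $\phi(1)=1$.

Start from $h_0=s$. While $\phi(h_{j-1})\le\bar\vartheta$, put $h_j=(h_{j-1}+\phi(h_{j-1}))/2$. At the first index $j=l$ with $\phi(h_{l-1})>\bar\vartheta$, put $h_l=1$. Such an index exists by (B.1) and $\phi(1)>\bar\vartheta$. We have $h_j\in[s,1]$ and $\bar\vartheta h_j<\phi(h_{j-1})$ for $1\le j\le l$.

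For an integer $B$, put $\alpha=\delta B/(B+1)$. Choose $B$ large and $\gamma\in(\Lambda/(1+\delta),\Gamma)$ close to $\Gamma$, so that
$$\bar\vartheta h_j<s+\gamma\alpha h_{j-1}^{q-1}\quad(1\le j\le l),\qquad\Gamma-1+\frac{\Gamma\delta}{B}<sh_*.\tag{B.2}$$
The numbers $a_j=\vartheta h_j-\gamma\alpha h_{j-1}^{q-1}$ then satisfy $-s<-\Gamma\delta<a_j<s$.

Let $P=\sum_{j=0}^lB^{l-j}h_j^q$ and $Q=\sum_{j=0}^lB^{l-j}h_j^{2q-2}$. For a positive integer $n$, define $b$ by
$$\frac{P+ns^q}{Q+nbs^{2q-2}}=\gamma.\tag{B.3}$$
As $n\to\infty$, we have $b\to\Lambda/\gamma\in(1-\delta,1+\delta)$. Fix $n$ so that $|b-1|\le\delta$ and $|1-b\gamma/\Lambda|<1/2$.

*The system.* For each $t=0,\dots,T+l$, take a complete $B$-ary tree whose vertices are rows. Its leaves have level $0$ and its root has level $l$. A row of level $j$ in tree $t$ is given the *date* $t-l+j$.

Set $G_{ii}=1$ on these rows, and $G_{ii'}=-\alpha/B$ for each parent and child. For each date $0,\dots,T$, add $n$ uncoupled rows of level $0$ with diagonal entry $b$. All other entries of $G$ are zero. The absolute row sums of $G-I$ are at most $\delta$.

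A row of level $j$ and date $k$ has initial residual
$$\begin{cases}\vartheta^kh_j,&0\le k\le T,\ \text{and}\ j=0\ \text{or}\ k=0,\\ \vartheta^{k-1}a_j,&1\le k\le T\ \text{and}\ j\ge1,\\ 0,&\text{otherwise}.\end{cases}$$

*The trajectory.* We claim that at each step $k\le T$, exactly the rows of date $k$ are selected, and those of level $j$ have residual $\vartheta^kh_j$. In particular, $H_k=\vartheta^k\ge h_*>1/2$. The claim holds for $k=0$.

Suppose that it holds through step $k<T$. No two selected rows are adjacent. By (B.3), $u_k^{(i)}=\gamma\vartheta^kh_j^{q-1}$ on a selected row of level $j$. After this step the rows are as follows.

1. A row of date $k+1$ and level $j\ge1$ has received $\alpha\gamma\vartheta^kh_{j-1}^{q-1}$ from its children. Its residual is $\vartheta^{k+1}h_j$. Rows of date $k+1$ and level $0$ already have the required value.
2. Rows of later dates are unchanged, and their moduli are less than $s\vartheta^{k+1}$.
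3. A tree row of date at most $k$ either started at zero and was never selected, or was multiplied at its own date by $1-\gamma h_j^{q-2}$. This factor has modulus at most $\Gamma-1$. The only subsequent change comes from the parent and is at most $\Gamma\delta/B$. By (B.2), the modulus of the residual is less than $sh_*\le s\vartheta^{k+1}$.
4. An uncoupled row of date at most $k$ has modulus less than $s/2<sh_*$.

This proves the claim for $k+1$.

If $s+\Gamma\delta>1$, then $\bar\vartheta=1$, and $l,B,\gamma,n,b$ are independent of $T$. This gives the three further properties. ∎
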